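\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\widehat{Z}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\fold}{\operatorname{fold}}
\allowdisplaybreaks

\title{Iteration Cannot Replace Particles: An Exponential Lower Bound for Parameter Learning by the Iterated Block Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bounds of Ning and Ionides for the iterated block particle filter (IBPF) require a number of particles $J$ that is exponential in the block size. An optimizer need not filter accurately, so more iterations and smaller perturbations might be expected to compensate for fewer particles. We prove that they do not. If $\log J$ is below an explicit relative entropy, then every output particle lies a constant root-mean-square distance from the maximum likelihood estimate. The distance does not shrink with more iterations or smaller perturbations, and a swarm started at the estimate is driven away from it. The result holds for nonlinear, interacting models under the mixing condition already used for IBPF, and it includes the iterated filtering algorithm IF2. A local convergence theorem shows that the exponent is sharp when the latent process has no memory, and sharp up to an explicit mixing correction in general.
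\end{abstract}

\section{Introduction}
Section~\ref{s:back} explains the question and reviews earlier work. Section~\ref{s:contr} lists the results, and Section~\ref{s:org} outlines the paper.

\subsection{Background and motivation}\label{s:back}
Iterated filtering fits a partially observed Markov process (POMP) by running a particle filter through the data many times while the parameters follow a random walk \citep{if2}. For spatiotemporal models, \citet{ni} combined this idea with the block particle filter of \citet{rvh}. Their algorithm, IBPF, resamples each block of vertices separately, and it reduces to IF2 when there is one block. Its error bounds do not grow with the graph, but they contain a term $e^{Cd}/\sqrt J$, where $d$ is the largest block size. In their experiments IF2 deteriorates as cities are added. IBPF with six cities per block is still far from the maximum after a hundred iterations. We ask whether the exponential cost is necessary for \emph{learning the parameters}.

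The known obstructions concern filtering. Importance weights collapse in high dimension \citep{bbl,snyder}, and the sample size needed for importance sampling is roughly the exponential of a relative entropy \citep{cd}. These facts do not answer the question, because an iterative method can accumulate a weak signal over many inaccurate passes. Particle Markov chain Monte Carlo, for example, has the correct limit with a fixed number of particles \citep{adh}. Convergence theory for iterated filtering has since been extended to vanishing perturbations \citep{chen} and to panel models \citep{wheeler}. The latter paper bounds the error after $M$ iterations by $C_M/\sqrt J+\epsilon_M$ for a fixed model. We know of no published lower bound on how $J$ must grow with the dimension.

The mechanism we find has relatives elsewhere. It resembles freezing in the random energy model \citep{derrida}, and the residual error of evolution strategies with noisy fitness \citep{beyer}. The closest rigorous results concern branching random walks with noisy selection, which pass from ``selection of the fittest'' to ``selection of the luckiest'' \citep{sw,dst}. Those models have a one-dimensional trait. Here the parameter and the latent state are both high-dimensional, and the noise in the weights has memory and depends on the parameter.

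\subsection{Contributions}\label{s:contr}
\begin{enumerate}
\item \textbf{A lower bound uniform in the number of iterations.} We define a relative entropy $H^-$, typically of order $d$. For $J\le e^{H^--\eta d}$, Theorem~\ref{t:lower} keeps the whole output swarm away from the maximum likelihood estimate (MLE). It covers constant perturbations and geometric cooling. When informative observations recur at bounded intervals, the error also does not shrink with the length of the data.
\item \textbf{Sharpness.} For $J\ge e^{H^++\eta d}$, Theorem~\ref{t:upper} gives local convergence in a number of iterations that does not depend on $d$. The entropies $H^-$ and $H^+$ coincide for memoryless latent processes. In general they differ by at most $d/(15\Delta^3)$, where $\Delta$ bounds the neighborhood size.
\item \textbf{Arbitrary cooling.} Theorem~\ref{t:any} gives a model with an exactly quadratic log-likelihood in which either $J$ or $M$ must be exponential in $d$, however the perturbations are cooled.
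\item \textbf{Method.} We take the law of a lineage that survives and modify it by tilted single-site updates. If the lineage had moved quickly toward the MLE, the modified lineages would have to occupy more than $J$ particles.
\end{enumerate}

\subsection{Organization of the paper}\label{s:org}
Section~\ref{s:setup} fixes the model and notation. Section~\ref{s:main} states the results, Section~\ref{s:app} evaluates them in examples, and Section~\ref{s:disc} discusses their limits. Appendix~\ref{a:exist} quotes the comparison theorem that we use, and Appendix~\ref{a:prep} contains two preparatory lemmas. Appendix~\ref{a:drift} proves the main estimate. Appendices~\ref{a:lower}--\ref{a:any} prove the theorems.

\section{Model and analysis setups}\label{s:setup}
We introduce in turn the model, its restriction to a block, and the quantities that measure error and information.

\subsection{POMP model on a graph}
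Each vertex $v$ of a finite graph with vertex set $V$ has a neighborhood $N(v)\ni v$ of size at most $\Delta$, and $u\in N(v)$ if and only if $v\in N(u)$. The vertex carries a parameter $\theta^v\in[0,1]$ and a latent state $X_n^v$ in a Polish space with reference measure $\psi^v$. The latent chain starts at a known point $x_{\rm init}$. Its transition density is $\prod_v f_n^v(x_n^v\mid x_{n-1};\theta^v)$, where $f_n^v$ depends on $x_{n-1}$ through $x_{n-1}^{N(v)}$ only. The data $y_{1:N}$ are fixed and arbitrary. Observations are conditionally independent, and $g_n^v(x_n^v;\theta^v)$ is the measurement density evaluated at $y_n^v$.

\begin{assumption}\label{ass}
For all $n$, $v$ and all arguments:
\begin{enumerate}
\item[(1)] $\epsilon_x\le f_n^v\le\epsilon_x^{-1}$, where $\epsilon_x^{2\Delta}\ge1-1/(16\Delta^2)$;
\item[(2)] $\epsilon_y\le g_n^v\le\epsilon_y^{-1}$, where $\epsilon_y>0$;
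\item[(3)] $\log f_n^v$ and $\log g_n^v$ are $L$-Lipschitz in $\theta^v$.
\end{enumerate}
\end{assumption}
Conditions (1) and (2) are implied by the hypotheses of Theorem 1 of \citet{ni}. We impose no mixing condition on the parameter perturbations.

\subsection{Partition and block model}
Fix a partition of $V$ and one of its blocks $K$, of size $d\ge2$. Put
\[
\partial K=\{v\in K:N(v)\not\subseteq K\},\qquad
\sigma_*^2=\frac{(|\partial K|+\log d)\log d}{d}.
\]
For IF2 we have $\sigma_*=d^{-1/2}\log d$. For cubes in a lattice, $\sigma_*$ also tends to zero as $d$ grows.

The \emph{block model} is the POMP on $K$ obtained by freezing the latent coordinates outside $K$ at $x_{\rm init}$. From now on $x$, $y$ and $\theta$ denote coordinates in $K$, and $\ell(\theta)$ is the log-likelihood of the block model.

\subsection{Metrics}
We write $|\theta|$ for the Euclidean norm and $\|\theta\|=|\theta|/\sqrt d$ for the root-mean-square norm. Fix a parameter $\theta^\circ$ and let $p$ denote densities of the block model at $\theta^\circ$. Define
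\[
F_n^-=\log\frac{p(y_{n:N}\mid x_n)}{p(y_{n:N}\mid x_{n-1})},\qquad
F_n^+=\log\frac{p(y_{n:N}\mid x_n)}{p(y_{n:N}\mid y_{1:n-1})},\qquad
H_n^\pm(\theta^\circ)=\E_{\theta^\circ}[F_n^\pm\mid y_{1:N}],
\]
and $H^\pm=\max_nH_n^\pm$. Thus $H_n^+$ is the relative entropy of the smoothing law of $X_n$ with respect to its prediction law, and $H_n^-$ is the same quantity conditional on $X_{n-1}$. Their difference is the relative entropy of the smoothing law of $X_{n-1}$ with respect to its filtering law.

The function $p(y_{n:N}\mid x_{n-1})$ varies by a factor of at most $\epsilon_x^{-2d}$, and $p(y_{n:N}\mid x_n)$ by a factor of at most $(\epsilon_x\epsilon_y)^{-2d}$. Hence
\begin{equation}\label{e:gap}
0\le H_n^+-H_n^-\le2d\log\frac1{\epsilon_x}\le\frac{d}{15\Delta^3},\qquad
H_n^+\le2d\log\frac1{\epsilon_x\epsilon_y}.
\end{equation}
We always have $H_1^+=H_1^-$. If $f_n$ does not depend on $x_{n-1}$, then $H_n^+=H_n^-$.

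\section{Main results}\label{s:main}
After recalling the algorithm and describing its restriction to a block, we state the lower bounds in Section~\ref{s:lower} and the matching convergence result in Section~\ref{s:mle}.

\subsection{Algorithm}
Number the steps of all $M$ passes consecutively, so that $t=(m-1)N+n$ is observation $n$ of pass $m$. We write $f_t$, $g_t$, $F_t^\pm$ and $H_t^\pm$ for the quantities with the corresponding index $n$. The $J$ initial parameters are drawn independently from an initial law. Step $t$ of IBPF consists of the following operations.
\begin{enumerate}
\item For each particle, set $\theta_t^v=\fold(\theta_{t-1}^v+\sigma_t\zeta_t^v)$ with independent standard normal $\zeta_t^v$. The $1$-Lipschitz map $\fold(u)=\operatorname{dist}(u,2\mathbb Z)$ reflects the walk into $[0,1]$.
\item Simulate $x_t$ at parameter $\theta_t$, starting from $x_{t-1}$, or from $x_{\rm init}$ if $n=1$.
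\item Independently in each block, resample the pairs $(\theta_t,x_t)$ multinomially. In block $K$ the weight is $w_t=\prod_{v\in K}g_t^v(x_t^v;\theta_t^v)$.
\end{enumerate}
The output in block $K$ is the swarm $\Theta_1^M,\dots,\Theta_J^M$, with mean $\overline\Theta{}^M$.

\subsection{Preliminary analysis}\label{s:prelim}
Let $\mathcal F_t$ be the history of the whole algorithm just before the resampling at step $t$. Let $\widehat\pi_t$ be the weighted empirical law in block $K$ at that moment, and let $\widehat\pi_0$ be the initial law. Given $\mathcal F_{t-1}$, the $J$ particles of step $t$ are independent and identically distributed. Each picks a parent from $\widehat\pi_{t-1}$ and makes a transition. The other blocks affect only the factors $f_t^v$ with $v\in\partial K$. So the transition has an $\mathcal F_{t-1}$-measurable density $\alpha_t$ with respect to that of the block model, with
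\begin{equation}\label{e:b}
|\log\alpha_t|\le b:=2|\partial K|\log(1/\epsilon_x).
\end{equation}

Here is the idea of the lower bound, stated informally. When $\log J<H^-$, the quality of the best latent state that a family of particles can draw is limited by the size of that family. A lead in numbers therefore becomes a lead in weight, and its logarithm grows geometrically. Now consider perturbations with a component $R\sqrt d$ toward the MLE. They are rare by a factor $e^{-R^2d/2}$, and they improve the weight by at most $e^{C\sigma Rd}$ per step. The handicap compounds faster than the benefit, so such lineages die out unless $R\le C\sigma$. The surviving drift is then of order $\sigma^2$, the same as the variance added by the perturbation. Reducing $\sigma$ slows both effects equally and does not reduce the error.

\subsection{The curse of dimensionality within a block}\label{s:lower}
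Given $\eta\in(0,1/2)$ and $\theta^\circ$, call step $t$ \emph{undersampled} if
\[
\log J\le H_t^-(\theta^\circ)-\eta d .
\]

\begin{thm}\label{t:lower}
Let Assumption~\ref{ass} hold and let $\theta^\circ\in[\eta,1-\eta]^K$. Suppose that any $N_0$ consecutive steps include an undersampled one. There are $r,c_*>0$, depending only on $(\Delta,\epsilon_x,\epsilon_y,L,\eta,N_0)$, with the following property. Let $(\sigma_t)$ be nonincreasing, with
\begin{equation}\label{e:sched}
\sigma_1\le c_*,\qquad\sigma_*\le c_*,\qquad
\sigma_*\sum_{t\le MN:\ \sigma_t<\sigma_*}\sigma_t\le c_* .
\end{equation}
Suppose that either $\sum_{t\le MN}\sigma_t^2\ge1$, or the initial law is carried by $\{\|\theta-\theta^\circ\|\ge\eta\}$. Then
\[
\PP\Big(\min_{j\le J}\|\Theta_j^M-\theta^\circ\|\ge r\Big)\ge1-\frac1d .
\]
\end{thm}

The point $\theta^\circ$ may be the MLE or the true parameter. If $\log J\le H^-(\theta^\circ)-\eta d$, one can always take $N_0=N$. The last condition in \eqref{e:sched} holds in each of these cases:
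\begin{itemize}
\item a constant $\sigma\ge\sigma_*$, with any $M$;
\item geometric cooling by a factor $a$ per pass, with any $M$, once $N\sigma_*^2\le c_*(1-a)$;
\item any schedule with $MN\le c_*/\sigma_*^2$.
\end{itemize}
When $\sum\sigma_t^2\ge1$ the initial law is arbitrary, so even a swarm started exactly at the MLE leaves it. Under a slightly stronger hypothesis, averaging the output swarm does not help.

\begin{corollary}\label{c:mean}
In Theorem~\ref{t:lower}, suppose also that for every parameter and every value of $X_{N-1}$, the relative entropy of the law of $X_N^K$ given $(X_{N-1},y_N^K)$ with respect to its law given $X_{N-1}$ is at least $\log J+\eta d$. Then, after decreasing $c_*$, we have $\E\|\overline\Theta{}^M-\theta^\circ\|^2\ge c_*$.
\end{corollary}

Condition \eqref{e:sched} excludes very long runs with very small perturbations. The next example shows that these give no general escape. Take $N=1$, no edges and $\theta^v\in\mathbb R$, with no folding. Each vertex makes two independent reports. The first is $\mathrm{Normal}(\theta^v,1)$, and its observed value is the MLE $\widehat\theta^v$. The second has density $g^v(X^v_1)\in[\epsilon_y,\epsilon_y^{-1}]$, where neither $g^v$ nor the law of $X_1^v$ depends on $\theta$. Here $H^-=H^+=:H$ does not depend on $\theta^\circ$.

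\begin{thm}\label{t:any}
In this model let $\log J\le H-\eta d$, and start all particles at a point $\theta_0$ with $\|\theta_0-\widehat\theta\|=1$. There are $c,C>0$, depending only on $(\epsilon_y,\eta)$, such that for every $M$ and every sequence $\sigma_1,\dots,\sigma_M\in[0,1]$,
\[
\E\|\overline\Theta{}^M-\widehat\theta\|^2\ge c-CM^2e^{-\eta d/2}.
\]
\end{thm}

\subsection{MLEs}\label{s:mle}
Above the threshold, the error does vanish with the perturbation size.

\begin{thm}\label{t:upper}
Let Assumption~\ref{ass} hold. Suppose that $\ell$ is $C^2$ with $-\eta^{-1}I\preceq\nabla^2\ell\preceq-\eta I$ on $[0,1]^K$, that its maximizer $\widehat\theta$ lies in $[\eta,1-\eta]^K$, and that
\[
H^+(\widehat\theta)+\eta d\le\log J\le d/\eta .
\]
There are $c_*,C_*>0$, depending only on $(\Delta,\epsilon_x,\epsilon_y,L,\eta,N)$, with the following property. Let the initial law be carried by $\{\|\theta-\widehat\theta\|\le c_*\}$, let $\sigma_t\equiv\sigma\in[\sigma_*,c_*]$, and let $M\ge\sigma^{-2}$. Then, with probability at least $1-Me^{-\sigma d/4}$,
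\[
\max_{j\le J}\|\Theta_j^M-\widehat\theta\|^2\le C_*\sigma^{1/3}.
\]
\end{thm}

If $\partial K=\emptyset$, then $\widehat\theta$ is the restriction to $K$ of the MLE of the full model. In general, freezing the inputs that cross the boundary changes the full log-likelihood by $O(|\partial K|)$ and splits it into $\ell$ and a term free of $\theta^K$. The restriction of the full MLE is therefore within $O(\sigma_*)$ of $\widehat\theta$.

\section{Application}\label{s:app}
We evaluate the threshold for a reporting model, for stationary dynamics, and in the worst case.

\subsection{A model of imperfect reporting}
Let the infection indicators $X_n^v$ be independent fair bits. Let $Y_n^v\in\{0,1\}$ satisfy
\[
\PP(Y_n^v=1\mid X_n^v=x)=0.05+0.8x+0.1\theta^v .
\]
At $\theta^\circ\equiv1/2$, for every data set and every $n$,
\[
H_n^\pm=hd,\qquad h=\log2+0.9\log0.9+0.1\log0.1\approx0.368 .
\]
If each vertex reports equally many zeros and ones, then $\widehat\theta\equiv1/2$ and $\ell$ is strongly concave. Theorems~\ref{t:lower} and~\ref{t:upper} then place the transition at
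\[
J=e^{(h+o(1))d},\qquad e^h\approx1.445 .
\]

Suppose instead that the data are generated at $\theta^\circ$. The MLE has mean squared error at most $25/N$ per coordinate. For $\log J\le(h-\eta)d$, Theorem~\ref{t:lower} applies with $N_0=1$, so IBPF has squared error at least $r^2$ \emph{for every $N$}. The one-step relative entropy exceeds $0.29d$ at every parameter, so Corollary~\ref{c:mean} applies when $\log J\le(0.29-\eta)d$.

\subsection{Stationary dynamics}
Let the vertices be independent copies of a stationary hidden Markov model, with data generated at $\theta^\circ$. By the law of large numbers, $H_n^+/d$ converges to the one-vertex mutual information $I(X_n;Y_{n:N}\mid Y_{1:n-1})$. The Markov property and stationarity bound this by $I(X_1;Y_{1:N})$. Since $H_1^+=H_1^-$, both $H^-(\theta^\circ)/d$ and $H^+(\theta^\circ)/d$ converge to $I(X_1;Y_{1:N})$. The exponent therefore involves the future observations, and it can exceed the one-step information $I(X_1;Y_1)$ that governs a single importance sampling step.

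\subsection{The worst case}
The Monte Carlo term in Theorem 1 of \citet{ni} is small only when $J$ exceeds $\epsilon_x^{-8d}\epsilon_y^{-4d(\Delta_{\mathcal K}+1)}$, where $\Delta_{\mathcal K}$ counts interacting blocks. By \eqref{e:gap}, $(\epsilon_x\epsilon_y)^{-2d}e^{\eta d}$ particles are enough for Theorem~\ref{t:upper}.

The power $2$ of $\epsilon_y^{-d}$ cannot be lowered. Take independent latent bits equal to one with probability $\epsilon_y^2\log(1/\epsilon_y)$, and data for which $g(1)=\epsilon_y^{-1}$ and $g(0)=\epsilon_y$. The posterior probability of a one tends to $1$ as $\epsilon_y\to0$, so $H^-=(2-o(1))d\log(1/\epsilon_y)$. Adding an independent binary report on $\theta^v$ leaves $H^-$ unchanged and changes $\epsilon_y$ by a constant factor.

\section{Discussion and extensions}\label{s:disc}
\subsection{Discussion}
Theorems 1 and 4 of \citet{ni} require the perturbation density to be close to a constant, which fails as $\sigma\to0$. Our results neither use nor contradict them. They show what a guarantee for small perturbations can achieve: the exponential dependence on block size must remain, and its exponent lies between $H^-$ and $H^+$. When each vertex contributes a fixed amount of information, a budget of $J$ particles supports blocks of size $O(\log J)$ only. Taking $K=V$ proves the curse of dimensionality for IF2 that \citet{ni} observed numerically.

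\subsection{Extensions}
Several questions remain open. For general data and a latent process with memory, we have not closed the gap in \eqref{e:gap}. We remove the restriction \eqref{e:sched} only for the model of Theorem~\ref{t:any}. Theorem~\ref{t:upper} is local, and we do not claim that its rate in $\sigma$ is optimal. The constants require large blocks, so the theorems make no numerical prediction for a block of six cities. Guided proposals, and estimators that average over many passes, fall outside the analysis.

\appendix
\section{Existing results}\label{a:exist}
In each proof, $c$ and $C$ denote positive constants that depend only on the quantities listed in the theorem and may change from line to line. Constants with subscripts are fixed once chosen. The constant $c_*$ is chosen last. Since $\sigma_*\le c_*$, we may take $d$ as large as needed.

For a function $h$ on a finite product of Polish spaces, let $\delta_i(h)$ be its largest change when only coordinate $i$ is altered. Total variation distance means the supremum over events.

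\begin{thm}[Dobrushin comparison; \citealp{georgii}, Theorem 8.20]\label{t:dob}
Let $\nu,\widetilde\nu$ be probability measures on such a product, with single-site conditional laws $\nu_i(\cdot\mid x)$ and $\widetilde\nu_i(\cdot\mid x)$. Suppose that altering $x_j$ changes $\nu_i(\cdot\mid x)$ by at most $\mathsf C_{ij}$ in total variation, where $\max_i\sum_j\mathsf C_{ij}<1$. Suppose that $\nu_j(\cdot\mid x)$ and $\widetilde\nu_j(\cdot\mid x)$ are within $\beta_j$ for all $x$. Then, with $\mathsf D=\sum_{k\ge0}\mathsf C^k$, every bounded measurable $h$ satisfies
\[
|\nu(h)-\widetilde\nu(h)|\le\sum_{i,j}\delta_i(h)\,\mathsf D_{ij}\,\beta_j .
\]
\end{thm}

\section{Preparation}\label{a:prep}
\subsection{The latent field}
Fix a parameter path $(\theta_t)$. Regard the latent path of the block model as a field on the sites $i=(t,v)$, with density proportional to $\prod_{t,v}f_t^vg_t^v$. Different passes are independent under this law. A \emph{slab} $\Lambda$ is the product of an interval of steps with $K$. Let $\G_i$ and $\G_\Lambda$ be the conditional laws of site $i$ and of the slab, given all other sites. We also use them as conditional expectation operators. Put $\Lip(h)=\max_{i\in\Lambda}\delta_i(h)$. Altering one coordinate changes at most $\Delta$ outgoing transition factors and one measurement factor, so $\Lip(F_t^\pm)\le C$.

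Part (i) of the next lemma is the standard solution of the Poisson equation for Glauber dynamics, as in Stein's method for concentration \citep{chatterjee}.

\begin{lemma}\label{l:field}
\begin{enumerate}
\item[(i)] For bounded $h$ depending on the sites in $\Lambda$,
\[
h-\G_\Lambda h=\sum_{i\in\Lambda}\chi_i,\qquad\G_i\chi_i=0,\qquad|\chi_i|\le2\Lip(h),
\]
where the $\chi_i$ involve no step later than the one following $\Lambda$. The variance of $h$ under $\G_\Lambda$ is at most $2|\Lambda|\Lip(h)^2$.
\item[(ii)] Suppose that $\|\theta_t-\theta^\circ\|\le\rho$ along the path. If $\Lambda=[s-W,s+W]\times K$ with $W\ge1$, then $|\G_\Lambda F_s^--H_s^-|\le C(2^{-W}+W\rho)d$. If $\Lambda$ is a whole pass containing step $s$, then $|\G_\Lambda F_s^+-H_s^+|\le CN\rho d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\G_i$ is proportional to $g_t^v$ times at most $\Delta+1$ transition factors. It is therefore at least $\epsilon_x^{2\Delta+2}$ times the normalized $g_t^v$. Any two versions of it are thus within $1-\epsilon_x^{4\Delta}\le1/(8\Delta^2)$ in total variation. Site $i$ shares a factor with at most $3\Delta^2$ other sites, all at most one step away. So we can take $\mathsf C$ symmetric, with row sums at most $3/8$, and with $\mathsf C_{ij}=0$ for sites more than one step apart.

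(i) We have $\delta_i(\G_ih)=0$, and $\delta_j(\G_ih)\le\delta_j(h)+\mathsf C_{ij}\delta_i(h)$ for $j\neq i$. Hence $\mathsf S=|\Lambda|^{-1}\sum_{i\in\Lambda}\G_i$ contracts $\Lip$ by the factor $1-5/(8|\Lambda|)$. It also preserves $\G_\Lambda$. So the series
\[
\widetilde h=|\Lambda|^{-1}\sum_{k\ge0}\mathsf S^k(h-\G_\Lambda h)
\]
converges uniformly, and $\Lip(\widetilde h)\le2\Lip(h)$. Take $\chi_i=\widetilde h-\G_i\widetilde h$. The variance equals $\sum_i\G_\Lambda[(h-\G_ih)\chi_i]$, which gives the bound.

(ii) Use Theorem~\ref{t:dob} to compare $\G_\Lambda$ with the conditional law at the constant parameter $\theta^\circ$ and any other boundary values. By Assumption~\ref{ass}(3), the change of parameters contributes at most $CW\rho d$ to $\sum_j\beta_j$. The column sums of $\mathsf D$ are at most $2$. The change of boundary values affects $\beta_j$ only at steps $s\pm W$. For $i$ at step $s-1$ or $s$, the sum of $\mathsf D_{ij}$ over such $j$ is at most $2(3/8)^{W-1}$. Now average the second boundary condition over the field at $\theta^\circ$, under which $F_s^-$ has mean $H_s^-$. For a whole pass there is no boundary dependence, and the same comparison applies.
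\end{proof}

\subsection{Lineages}
Take a window of consecutive steps, relabel them $1,\dots,T$, and condition on the history $\mathcal F_0$ before it. A \emph{lineage} up to step $t$ is a path $(\omega_0,\zeta_1,x_1,\dots,\zeta_t,x_t)$, where $\omega_0=(\theta_0,x_0)$ is the ancestor. It determines $\theta_1,\dots,\theta_t$. Write $\omega_t^j$ for the lineage in block $K$ of particle $j$ of step $t$.

Let $\mathsf P_t$ be the kernel that draws $(\zeta_t,x_t)$ in the block model. Define
\[
\Gamma_t=w_1\cdots w_{t-1}\cdot(\widehat\pi_0\otimes\mathsf P_1\otimes\dots\otimes\mathsf P_t),\qquad
\Z_t=\prod_{s=1}^t\frac1J\sum_{j}w_s(\omega_s^j),\qquad\Z_0=1 .
\]
For a law $\Q$ on lineages up to step $T$, let $\Q_t$ be its marginal up to step $t$.

Part (i) below is the usual unbiasedness identity \citep{delmoral}, with a boundary correction. Part (ii) is a truncated second-moment estimate of the kind used for branching random walks.

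\begin{lemma}\label{l:mom}
\begin{enumerate}
\item[(i)] For $h\ge0$, $\ \E\big[\Z_{t-1}\sum_jh(\omega_t^j)\big]\le Je^{bt}\,\Gamma_t(h)$.
\item[(ii)] Let $z_0\ge1$ and $z_1,\dots,z_{T-1},\delta>0$ be constants. Suppose that a probability measure $\Q$ satisfies
\begin{equation}\label{e:flow}
\Q_t\le\frac{\delta J}{z_{t-1}}\Gamma_t\quad(1\le t<T),\qquad
\Q_T\le\frac{\delta}{z_{T-1}}\Gamma_T .
\end{equation}
Then $\PP(\Z_t\le z_t\text{ for all }t<T)\le4Te^{bT}\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Section~\ref{s:prelim}, for $t\ge2$,
\[
\E\Big[\Z_{t-1}\sum_jh(\omega_t^j)\,\Big|\,\mathcal F_{t-1}\Big]
=\Z_{t-2}\sum_j\big(w_{t-1}\mathsf P_t(\alpha_th)\big)(\omega_{t-1}^j).
\]
For $t=1$ the left side is $J\Gamma_1(\alpha_1h)$. Induction and \eqref{e:b} give (i).

For (ii), let $q_t=d\Q_t/d\Gamma_t$, so that $w_{t-1}\mathsf P_tq_t=q_{t-1}$ almost everywhere. By (i), the particles avoid $\Gamma_t$-null sets. The identity above shows that
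\[
\mathcal M_t=\frac{\Z_{t-1}}J\sum_j\frac{q_t}{\alpha_1\cdots\alpha_t}(\omega_t^j),\qquad\mathcal M_0=1,
\]
is a martingale. Its $J$ summands are nonnegative and conditionally independent. When $\Z_{t-1}\le z_{t-1}$, each is at most $\delta e^{bT}$, so the conditional variance of $\mathcal M_t$ is at most $\delta e^{bT}\mathcal M_{t-1}$. Therefore
\[
\E\Big(\sum_{t\le T}\mathbf 1\{\Z_{t-1}\le z_{t-1}\}(\mathcal M_t-\mathcal M_{t-1})\Big)^2\le Te^{bT}\delta .
\]
We may assume $\delta e^{bT}\le1/2$. On the event in (ii), the sum equals $\mathcal M_T-1$, and the last bound in \eqref{e:flow} gives $\mathcal M_T\le1/2$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Proof for bounding the drift}\label{a:drift}
We work under the hypotheses of Theorem~\ref{t:lower}. By \eqref{e:gap}, $\log J\le Cd$. Chi-square tail bounds then give $c_0\in(0,1)$ and $C_0\geq3$ such that, at any step, with probability at least $1-e^{-d}$,
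\begin{equation}\label{e:zeta}
c_0\le\|\zeta_t\|^2\le C_0^2\quad\text{for all $J$ particles.}
\end{equation}

\begin{proposition}\label{p:drift}
There are constants $r_1,c_1,C_1,C_2>0$ such that the following holds. Fix a step $t$, a unit vector $\xi=\xi(\theta_{t-1})$, and $R$ with $C_1\max(\sigma_t,\sigma_*)\le R\le c_1$. Put $T(R)=\lceil C_2\log(1/R)\rceil$. The probability that some particle of step $t+T(R)$ has a lineage with
\begin{equation}\label{e:bad}
\|\theta_{t-1}-\theta^\circ\|\le r_1\quad\text{and}\quad\langle\zeta_t,\xi\rangle\le-R\sqrt d
\end{equation}
is at most $e^{-R^2d/16}$.
\end{proposition}

\begin{proof}
Relabel $t$ as step $1$ and write $\sigma$ for its perturbation size. Choose $W$, and then $r_1$, so that the first bound in Lemma~\ref{l:field}(ii) with $\rho=3r_1$ is at most $\eta d/4$, and so that $2Lr_1\le\eta/16$.

Divide time into periods of $W'=2W+N_0+2$ steps. Period $k$ contains an undersampled step $s_k$ whose slab $\Lambda_k=[s_k-W,s_k+W]\times K$ lies in the period and avoids its first and last steps. The window consists of $k_*$ periods, so $T=k_*W'$. Step 4 will choose $k_*$ with $T\le T(R)$. It suffices to consider the lineages present at step $T$.

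\medskip\noindent\textbf{Step 1. The law of a surviving lineage.}
Under the block transition at $\theta^\circ$, the conditional mean of $e^{F_s^-}$ given $x_{s-1}$ is one. For an actual particle with $\|\theta_s-\theta^\circ\|\le2r_1$, this mean is at most $e^{b+2Lr_1d}$. Also $C_0\sigma T\le r_1$ when $c_1$ is small. Apply Markov's inequality, a union bound over particles and steps, and \eqref{e:zeta}. Outside an event of probability $2Te^{-\eta d/8}$, every lineage satisfying \eqref{e:bad} also satisfies
\begin{equation}\label{e:reg}
\|\theta_s-\theta^\circ\|\le2r_1\quad(s\le T),\qquad
F_{s_k}^-\le\log J+\eta d/4\quad(k\le k_*).
\end{equation}

Round $\Z_0,\dots,\Z_{T-1}$ up to integer powers of $e$. By Assumption~\ref{ass}(2), the resulting sequence $z=(z_s)$ takes at most $(Cd)^T$ values. Fix one. Let $p_z$ be the probability that it occurs and that some lineage at step $T$ satisfies \eqref{e:bad} and \eqref{e:reg}. If $p_z>0$, let $\Q$ be the conditional law, given this event, of the such lineage with lowest index. Lemma~\ref{l:mom}(i) gives
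\begin{equation}\label{e:surplus}
\Q_s\le e^{-S_s}\,\frac{e^{1+bT}}{p_z}\,\frac{J}{z_{s-1}}\,\Gamma_s\qquad(1\le s\le T)
\end{equation}
with all $S_s=0$. We now modify $\Q$ so that \eqref{e:surplus} holds with large $S_s$.

\medskip\noindent\textbf{Step 2. Removing the rare perturbation.}
Replace $\zeta_1$ by $\zeta_1+R\sqrt d\,\xi$, keeping $\omega_0$, the other perturbations and all latent states. This translation preserves Lebesgue measure. By \eqref{e:bad}, it multiplies the Gaussian density of $\zeta_1$ by at least $e^{R^2d/2}$. It moves each $\theta_s$ by at most $\sigma R\le r_1$ in $\|\cdot\|$. So it changes the logarithm of the remaining factors of $\Gamma_s$ by at most $2L\sigma Rds$. The image of $\Q$ therefore satisfies \eqref{e:surplus} with
\[
S_s=R^2d/2-2L\sigma Rds .
\]
Its parameter paths stay within $3r_1$ of $\theta^\circ$.

\medskip\noindent\textbf{Step 3. Tilted updates.}
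Given the parameter path, write $F_{s_k}^--\G_{\Lambda_k}F_{s_k}^-=\sum_{i\in\Lambda_k}\chi_i$ as in Lemma~\ref{l:field}(i). Here $|\chi_i|\le B$ for a constant $B\geq1$. An \emph{update} in $\Lambda_k$ picks $i\in\Lambda_k$ uniformly and redraws $x_i$ from the probability law $(1+\chi_i/B)\G_i$, with $\chi_i$ evaluated at the new configuration.

We make at most $c_2d$ updates in each slab, where $c_2\Lip(F_{s_k}^-)\le\eta/4$. Updates in other slabs do not change $F_{s_k}^-$. By \eqref{e:reg} and Lemma~\ref{l:field}(ii), every path so obtained satisfies
\begin{equation}\label{e:neg}
\sum_{i\in\Lambda_k}\chi_i\le\Big(\log J+\frac{\eta d}2\Big)-\Big(H_{s_k}^--\frac{\eta d}4\Big)\le-\frac{\eta d}4 .
\end{equation}
The effect of one update on \eqref{e:surplus} depends on $s$.
\begin{itemize}
\item If $s<s_k-W$, the marginal $\Q_s$ is unchanged.
\item If $s>s_k+W$, the update is determined by the first $s$ steps, and $\G_i$ is the single-site conditional law of $\Gamma_s$. Hence the update maps $\Gamma_s$ to
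\[
\Big(1+\frac1{B|\Lambda_k|}\sum_{i\in\Lambda_k}\chi_i\Big)\Gamma_s .
\]
The updated $\Q_s$ is carried by the set \eqref{e:neg}. So $S_s$ may be increased by $a=\eta/(4B(2W+1))$.
\item If $|s-s_k|\le W$, redrawing a site later than $s$ has no effect on $\Q_s$. For any other site $i$, both $\G_i$ and the conditional law of $x_i$ under $\Gamma_s$ are bounded above and below by constant multiples of the normalized reference measure. So $(1+\chi_i/B)\G_i$ is at most $e^A$ times that conditional law, for a constant $A\ge1$ and uniformly in the later coordinates. Redrawing from that conditional law preserves $\Gamma_s$. So $S_s$ decreases by at most $A$.
\end{itemize}

\medskip\noindent\textbf{Step 4. Compounding the gain.}
Make $\nu_k$ updates in $\Lambda_k$, where $U_0=0$, $U_k=\nu_1+\dots+\nu_k$, and
\[
\nu_k=\Big\lfloor\min\Big\{c_2d,\ \frac1A\Big(\frac{R^2d}8+\frac{aU_{k-1}}2\Big)\Big\}\Big\rfloor .
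\]
For $c_1$ small and $C_1$ large, $\nu_k\ge R^2d/(16A)$. Since $\sigma\le R/C_1$, a further increase of $C_1$ gives
\[
2L\sigma Rd\,kW'\le R^2d/8+aU_{k-1}/4\qquad\text{for all }k\ge1.
\]
For $s$ in period $k$, the final measure therefore satisfies \eqref{e:surplus} with
\[
S_s\ge\frac{R^2d}2-2L\sigma Rd\,kW'+aU_{k-1}-A\nu_k\ge\frac{R^2d}4+\frac{aU_{k-1}}4 .
\]
We have $U_1\ge cR^2d$ and $\nu_k\ge c\min(d,U_{k-1})$. As $\log J\le Cd$, we can choose $k_*\le C\log(1/R)$ with $aU_{k_*-1}/4\ge\log J$. This fixes $C_2$, which does not depend on $c_1$ or $C_1$.

\medskip\noindent\textbf{Step 5. Summing up.}
The final measure satisfies \eqref{e:flow} with $\delta=p_z^{-1}e^{1+bT-R^2d/4}$. Lemma~\ref{l:mom}(ii) gives $p_z\le4Te^{bT}\delta$, that is,
\[
p_z\le\sqrt{4eT}\,e^{bT-R^2d/8}.
\]
Since $R\ge\sigma_*$, we have $T\le C\log d$. Hence $T(b+\log(Cd))\le C\sigma_*^2d\le CR^2d/C_1^2$. Sum over $z$ and add the exceptional probability from Step 1. For $C_1$ large and $c_1$ small, the total is at most $e^{-R^2d/16}$.
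\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{a:lower}
Choose an even $C^2$ function $\phi$ that equals $u^2$ for $|u|\le\eta/2$, is constant for $|u|\ge\eta$, and satisfies $\eta^2u^2/4\le\phi(u)\le u^2$ on $[-1,1]$. Put
\[
\Phi(\theta)=\frac1d\sum_{v\in K}\phi(\theta^v-\theta^{\circ v}).
\]
Each map $u\mapsto\phi(\fold(u)-\theta^{\circ v})$ is $C^2$ on $\mathbb R$, with first and second derivatives bounded by $C$. In particular, $\Phi$ is $C$-Lipschitz for $\|\cdot\|$.

\medskip\noindent\textbf{Step 1. One step along a surviving lineage.}
Let $R_t=C_1\max(\sigma_t,\sigma_*)$. The steps with $t+T(R_t)\le MN$ form an interval $1,\dots,t_1$, possibly with $t_1=0$. The remaining steps satisfy
\begin{equation}\label{e:tail}
\sum_{t>t_1}\sigma_t\le\sigma_{t_1+1}T(R_{t_1+1})\le C\sqrt{c_*}.
\end{equation}

For $t\le t_1$ we apply Proposition~\ref{p:drift} in two ways. First, take $R=R_t$ and let $\xi$ be the direction of $\nabla\Phi(\theta_{t-1})$. Second, take a small constant $R=c_3\le c_1$, and let $\xi$ range over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $s=\lfloor c_4d\rfloor$. For $c_4$ small given $c_3$, there are at most $\binom ds5^s\le e^{c_3^2d/32}$ such vectors. Note that $T(c_3)\le T(R_t)$ for small $c_*$.

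Let $\mathcal B_t$ be the union of these exceptional events and the failure of \eqref{e:zeta}. For $t>t_1$, let $\mathcal B_t$ be the failure of \eqref{e:zeta} alone. Since $\sigma_*^2d\ge\log^2d$, we have $\PP(\mathcal B_t)\le d^{-6}$.

Let $\rho$ be a small constant. Consider the lineage of any output particle, and a step $t\le t_1$ at which $\mathcal B_t$ does not occur and $\Phi(\theta_{t-1})\le\rho^2$. Then $\|\theta_{t-1}-\theta^\circ\|\le2\rho/\eta\le r_1$ and $|\nabla\Phi(\theta_{t-1})|\le C\rho/\sqrt d$. The set
\[
I=\{v:|\theta_{t-1}^v-\theta^{\circ v}|>\eta/4\ \text{ or }\ \sigma_t|\zeta_t^v|>\eta/4\}
\]
has at most $C(\rho^2+\sigma_t^2)d\le c_4d$ elements. The net bound therefore gives $|\zeta_t^I|\le2c_3\sqrt d$. Outside $I$, the function $\phi$ is exactly quadratic along the step. By Taylor's formula,
\begin{align*}
\Phi(\theta_t)-\Phi(\theta_{t-1})
&\ge\sigma_t\langle\nabla\Phi(\theta_{t-1}),\zeta_t\rangle+\frac{\sigma_t^2}d\big(|\zeta_t|^2-C|\zeta_t^I|^2\big)\\
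&\ge-C\rho\,\sigma_tR_t+\sigma_t^2(c_0-Cc_3^2).
\end{align*}
Choose $c_3$, then $c_4$, then $\rho$ small, with $\rho^2<\min(c_0/16,\eta^4/4)$. We obtain
\begin{equation}\label{e:inc}
\Phi(\theta_t)-\Phi(\theta_{t-1})\ge\frac{c_0}4\sigma_t^2-\sigma_t\sigma_*\mathbf 1\{\sigma_t<\sigma_*\}.
\end{equation}

\medskip\noindent\textbf{Step 2. Summing over the last stretch of the run.}
If $\sum_t\sigma_t^2\ge1$, then by \eqref{e:tail} we can choose $t_0\ge0$ with $\sum_{t_0<t\le t_1}\sigma_t^2\in[1/2,1]$. Otherwise put $t_0=0$. In both cases, \eqref{e:sched} and \eqref{e:tail} give $\sum_{t>t_0}\sigma_t\le3/\sigma_*\le\sqrt d$. Define
\[
\Xi=\sum_{t>t_0}\sigma_t\mathbf 1_{\mathcal B_t}\big(1+\max_j\|\zeta_t^j\|\big).
\]
By the Cauchy--Schwarz inequality, $\E\Xi\le Cd^{-5/2}$. So $\Xi\le1/d$ with probability at least $1-1/d$. We work on this event and follow the lineage of any output particle.

There is a step in $[t_0,t_1]$ at which $\Phi>\rho^2$. If $\sum_t\sigma_t^2<1$, this holds at step $0$, because $\Phi(\theta_0)\ge\eta^4/4$. In the other case, if there were no such step, summing \eqref{e:inc} would give $\Phi(\theta_{t_1})\ge c_0/8-c_*-C\Xi>\rho^2$, a contradiction.

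Take the last such step. The next step lowers $\Phi$ by at most $C\sigma_1+C\Xi$. After that, use \eqref{e:inc} up to $t_1$, and \eqref{e:zeta} with \eqref{e:tail} beyond $t_1$. This gives
\[
\Phi(\theta_{MN})\ge\rho^2-C\sqrt{c_*}-C/d\ge\rho^2/4 .
\]
Since $\Phi(\theta)\le\|\theta-\theta^\circ\|^2$, the theorem holds with $r=\rho/2$.\qed

\section{Proof of Theorem \ref{t:upper}}\label{a:upper}
Take $\theta^\circ=\widehat\theta$. The deficit $\D(\theta)=(\ell(\widehat\theta)-\ell(\theta))/d$ is convex, $C$-Lipschitz for $\|\cdot\|$, and comparable to $\|\theta-\widehat\theta\|^2$. We use the following notation for pass $m$:
\begin{itemize}
\item $\widehat l_m$ is the logarithm of the product of its $N$ mean weights, and $D_m=(\ell(\widehat\theta)-\widehat l_m)/d$;
\item $u_m$ is the smallest median of $\D$ under $\widehat\pi_{mN}$;
\item $\breve\ell_m$ is the block log-likelihood along the time-varying parameters of a given lineage.
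\end{itemize}
Since $\log J\le d/\eta$, the bound \eqref{e:zeta} is available. When it holds, a lineage moves by at most $C\sigma$ per pass, and $|\breve\ell_m-\ell(\theta_{mN})|\le C\sigma d$.

We choose constants $A_1,A_2,A_3\ge1$ and then a small $\gamma>0$, in this order. The constants $C$ do not depend on them, while $C'$ may depend on the $A_i$. Put
\[
k=\lceil(A_2/\sigma)^{2/3}\rceil,\qquad\tau=\sigma\sqrt k .
\]
For small $c_*$,
\[
A_2\le k\tau\le2A_2,\qquad\tau\ge\sigma^{2/3},\qquad k(\tau^2+\sigma)\le C'\sigma^{1/3},\qquad b(kN+1)\le\sigma d/4 .
\]
Also $k\le C'd^{1/3}$. We let the algorithm run beyond pass $M$ when convenient.

\medskip\noindent\textbf{Step 1. A good swarm produces a better likelihood estimate.}
Condition on the history up to the end of pass $m$. Suppose that $\D\le2\gamma$ on the support of $\widehat\pi_{mN}$, and write $u=u_m$. We claim that, outside an event of probability $e^{-\sigma d/2}$,
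\begin{equation}\label{e:prog}
D_{m+1}\le u+C\sigma,\qquad\text{and}\qquad
\min_{1\le i\le k}D_{m+i}\le(1-\tau)u\quad\text{if }u\ge A_3\sigma^{1/3}.
\end{equation}

Relabel so that $m=0$, and consider the second assertion. Define a law on lineages over $k$ passes as follows. Draw $\omega_0$ from $\widehat\pi_0$ conditioned on $\D\le u$. Draw the $\zeta_t$ independently, normal with covariance $I$ and mean $A_1\tau(\widehat\theta-\theta_0)/(\sigma kN)$. In each pass, draw the latent path from its smoothing law for the resulting parameters. With probability at least $1/2$, all of the following hold throughout the window.
\begin{enumerate}
\item[(a)] $\|\zeta_t\|\le C_0$, so that the parameters stay within $C\sqrt\gamma$ of $\widehat\theta$.
\item[(b)] The likelihood ratio of $\zeta_{1:t}$ against standard normals is at most $e^{CA_1^2ud}$.
\item[(c)] $F_t^+\le H_t^++\eta d/16$.
\item[(d)] $\D(\theta_t)\le(1-A_1\tau t/(kN))u+C(\tau u+\tau^2+\sigma)$.
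\end{enumerate}
Item (a) is a chi-square bound. Item (b) is Kolmogorov's inequality for a Gaussian walk whose total mean and variance are at most $CA_1^2ud$. For small $\gamma$, Lemma~\ref{l:field} and Chebyshev's inequality show that (c) fails with probability at most $Ck/d$ on (a).

For (d), fix $\theta_0$, and let $a_t=\theta_0+A_1\tau t(\widehat\theta-\theta_0)/(kN)$ and $\varepsilon_t=\theta_t-a_t$. Folding fixes $a_t$ and is $1$-Lipschitz, so $\E(\varepsilon_t^v)^2\le N\tau^2$. If $|\theta_0^v-\widehat\theta^v|\le\eta/2$, then $\varepsilon^v$ agrees with a centered Gaussian walk except with probability $C\tau^2$, so $|\E\varepsilon_t^v|\le C\tau^2$. For the other coordinates, $|\E\varepsilon_t^v|\le C\tau|\theta_0^v-\widehat\theta^v|$. Thus $\|\E\varepsilon_t\|\le C\tau(\sqrt u+\tau)$. Taylor's formula at $a_t$, where $\|\nabla\ell\|\le C\sqrt u$, and convexity of $\D$ give (d) in expectation. Finally, $\D(\theta_t)$ is a $C\tau/\sqrt d$-Lipschitz function of the Gaussian perturbations. It therefore exceeds its mean by $\sigma$ with probability at most $e^{-cd/k}$.

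Let $\Q$ be this law conditioned on (a)--(d), extended by one step of $\mathsf P$ to $T=kN+1$. Put $l=\ell(\widehat\theta)-(1-\tau)ud$. By (a) and (d), for $0\le j\le k$,
\begin{equation}\label{e:cum}
\frac1d\sum_{i\le j}(\breve\ell_i-l)-CA_1^2u\ \ge\ \tau u\Big(\frac{A_1j^2}{2k}-Cj\Big)-CA_1^2u-Ck(\tau^2+\sigma).
\end{equation}
Choose $A_1$, then $A_2$, then $A_3$ so large that the right side is at least $u$ when $j=k$. For small $\gamma$ and $c_*$, it is at least $-\eta/8$ for all $j$.

Let $t=jN+n$ with $1\le n\le N$. Given the whole parameter path, and before conditioning, the latent path up to step $t$ has density
\[
e^{-\sum_{i\le j}\breve\ell_i}\,\frac{\breve p(y_{n:N}\mid x_t)}{\breve p(y_{1:N})}
\]
with respect to the corresponding factors of $\Gamma_t$. Here $\breve p$ uses the parameters of pass $j+1$. On (a) and (c), the last ratio is at most
\[
\frac{e^{F_t^++C\sqrt\gamma d}}{p(y_{1:n-1})}\le\frac{e^{H^++\eta d/8}}{p(y_{1:n-1})}.
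\]
This bound does not involve the later perturbations, which can be integrated out. Set
\[
z_{jN+n}=e^{jl+\eta d/4}p(y_{1:n})\quad(0\le j<k,\ 0\le n<N),\qquad z_{kN}=e^{kl}.
\]
The two conditionings cost a factor of at most $4$. So (b) and \eqref{e:cum} give \eqref{e:flow} with $\delta=4e^{-ud}$. By Lemma~\ref{l:mom}(ii), some $\Z_t$ exceeds $z_t$, except with probability $16Te^{bT-ud}$.

On \eqref{e:zeta}, all actual parameters in the window lie within $C\sqrt\gamma$ of $\widehat\theta$. By Lemma~\ref{l:mom}(i) and Markov's inequality, the product of the first $n$ mean weights of each pass is then at most $e^{\eta d/4}p(y_{1:n})$, except with total probability $Te^{-\eta d/8}$. If in addition $\widehat l_i\le l$ for all $i\le k$, then $\Z_t\le z_t$ for all $t$. This proves the second assertion of \eqref{e:prog}.

For the first assertion, use the same construction with one pass, no drift and conditions (a) and (c) only. Taking $l=\ell(\widehat\theta)-(u+C\sigma)d$ gives $\delta=4e^{-\sigma d}$.

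\medskip\noindent\textbf{Step 2. Good likelihood estimates force a good swarm.}
Over a window of $j\in\{1,k\}$ passes, $\Gamma_{jN}(w_{jN}e^{-\sum_i\breve\ell_i})=1$. By Lemma~\ref{l:mom}(i), except with probability $e^{-\sigma d/2}$,
\[
\widehat\pi_{jN}\Big(\exp\sum_{i\le j}(\widehat l_i-\breve\ell_i)\Big)\le e^{\sigma d}.
\]
Every particle has normalized weight at least $\epsilon_y^{2d}/J\ge e^{-Cd}$. On \eqref{e:zeta}, the cases $j=1$ and $j=k$ therefore give, respectively,
\begin{equation}\label{e:back}
u_m\le D_m+C\sigma,\qquad
\max_{\operatorname{supp}\widehat\pi_{mN}}\D\le\max_{m-k<i\le m}D_i+C/k+Ck\sigma\quad(m\ge k).
\end{equation}

\medskip\noindent\textbf{Step 3. Summing up.}
The exceptional events for the first $M+k$ passes have total probability at most $Me^{-\sigma d/4}$. Exclude them, and take $c_*$ so that initially $\D\le\gamma$.

Suppose that $\D\le2\gamma$ on the swarm at the end of every pass before $m$. By \eqref{e:prog} and \eqref{e:back}, each $i<m$ has $u_{i+1}\le u_i+C\sigma$. If moreover $u_i\ge A_3\sigma^{1/3}$, then some $i'\in(i,i+k]$ has $u_{i'}\le(1-\tau/2)u_i$, provided that $A_3$ is large. Following these indices from $i=0$, and advancing by one whenever $u_i<A_3\sigma^{1/3}$, gives
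\[
u_i\le(1-\tau/2)^{\lfloor i/k\rfloor}\gamma+C'\sigma^{1/3}\qquad(i\le m).
\]
By \eqref{e:prog} and \eqref{e:back}, every particle at the end of pass $m$ then has $\D\le\gamma+C'\sigma^{1/3}\le2\gamma$. For $m<k$ this follows directly from \eqref{e:zeta}. So the supposition holds for all $m\le M$ by induction.

For $M\ge\sigma^{-2}$ and $i\geq M-k$, the geometric term is at most $\sigma$. One more use of \eqref{e:prog} and \eqref{e:back} gives $\D\le C'\sigma^{1/3}$ on the output swarm.\qed

\section{Proofs of Corollary \ref{c:mean} and Theorem \ref{t:any}}\label{a:any}
\begin{lemma}\label{l:one}
Let $Z$ be a sum of $d$ independent variables with $|Z_v|\le\log(1/\epsilon_y)$. Suppose that tilting their law by $e^Z$ gives a law $\nu$ with relative entropy $H\ge\log J+\eta d$. There are $c_5\in(0,1/2]$ and $\varepsilon=Ce^{-\eta d/2}$ such that, for every $S\ge0$, the variable $U=e^Z/(e^Z+S)$ satisfies
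\[
J\,\E U^2\ge c_5J\,\E U-\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $\kappa(z)=1/(e^z+S)$, so that $|\kappa'|=e^z\kappa^2$ and $\log|\kappa'|$ is $1$-Lipschitz. Let $m_v=\nu(Z_v)$ and $m=\sum_vm_v=H+\log\E e^Z$. Since $\nu$ is a product measure,
\[
\nu\big[(m_v-Z_v)\kappa(Z)\big]
=\nu\big[(m_v-Z_v)\{\kappa(Z)-\kappa(Z-Z_v+m_v)\}\big]\le C\,\nu\big(|\kappa'(Z)|\big).
\]
Summing over $v$ and multiplying by $\E e^Z$ gives $\E[(m-Z)U]\le Cd\,\E U^2$. By Markov's inequality, $\PP(Z>m-\eta d/2)\le e^{-\eta d/2}/J$. Hence
\[
\E[(m-Z)U]\ge\frac{\eta d}2\,\E U-\frac{Cd\,e^{-\eta d/2}}J .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:mean}]
Given the past, the pairs $(\theta_j,w_j)$ of the last step are independent and identically distributed. Let $\bar w_j$ be the normalized weights. For $i\ne j$, the identity $x^{-2}=\int_0^\infty se^{-sx}\,ds$ gives, conditionally on the past,
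\[
\E\big[\bar w_i\bar w_j\langle\theta_i-\theta^\circ,\theta_j-\theta^\circ\rangle\big]
=\int_0^\infty s\,\big|\E[w_1e^{-sw_1}(\theta_1-\theta^\circ)]\big|^2(\E e^{-sw_1})^{J-2}\,ds\ge0 .
\]
For the diagonal terms, apply Lemma~\ref{l:one} to the latent state of particle $j$, conditioning on its parameter, its previous state and the other particles. The final resampling preserves the weighted mean in expectation. So Jensen's inequality gives
\begin{equation}\label{e:mean}
\E\|\overline\Theta{}^M-\theta^\circ\|^2\ge c_5\,\E\,\widehat\pi_{MN}\big(\|\theta-\theta^\circ\|^2\big)-\varepsilon\,\E\|\theta_1-\theta^\circ\|^2 .
\end{equation}
By Theorem~\ref{t:lower}, the right side is at least $c_5r^2(1-1/d)-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:any}]
Translate so that $\widehat\theta=0$, and put $\varphi=|\theta|^2/2$. The weights are proportional to $e^{Z-\varphi}$, where $Z=\sum_v\log g^v(X_1^v)$ is independent of $\theta$. Let $\lambda=1/c_5-1\ge1$ and define
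\[
\Psi(\mu)=\frac{\mu(\varphi e^{-\lambda\varphi})}{\mu(e^{-\lambda\varphi})}\le\mu(\varphi).
\]

\emph{Selection.} Given the past, the parameters of step $t$ are drawn from $\mu=\widehat\pi_{t-1}*\mathrm{Normal}(0,\sigma_t^2I)$. Let
\[
U_s=\frac{e^{Z-(\lambda+1)s}}{e^{Z-(\lambda+1)s}+S},\qquad h(s)=J\,\E U_s,
\]
where $S$ is the sum of $e^{Z-(\lambda+1)\varphi}$ over the other $J-1$ particles. By symmetry, $\mu(h(\varphi))=1$ and $\E[\Psi(\widehat\pi_t)\mid\mathcal F_{t-1}]=\mu(\varphi h(\varphi))$. Lemma~\ref{l:one} gives
\[
-h'(s)=(\lambda+1)J\,\E[U_s-U_s^2]\le\lambda(h(s)+2\varepsilon).
\]
So $e^{\lambda s}(h(s)+2\varepsilon)$ is nondecreasing. Two nondecreasing functions of $\varphi$ have nonnegative covariance under the law proportional to $e^{-\lambda\varphi}\mu$. Hence
\begin{equation}\label{e:sel}
\E[\Psi(\widehat\pi_t)\mid\mathcal F_{t-1}]\ge\Psi(\mu)-2\varepsilon\,\mu(\varphi).
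\end{equation}
The function $h$ defined with $\lambda=0$ is nonincreasing, so selection does not raise the expected mean of $\varphi$. Each perturbation adds at most $d/2$. Therefore $\E\mu(\varphi)\le Md$ at every step.

\emph{Perturbation.} Let $\mu_s=\widehat\pi_{t-1}*\mathrm{Normal}(0,sI)$ and $\nu_s\propto e^{-\lambda\varphi}\mu_s$. The heat equation gives
\[
\partial_s\Psi(\mu_s)=\frac d2-2\lambda\Psi(\mu_s)+\lambda^2\operatorname{Var}_{\nu_s}(\varphi).
\]
It follows that
\[
\Psi(\mu)-\frac d{4\lambda}\ge e^{-2\lambda\sigma_t^2}\Big(\Psi(\widehat\pi_{t-1})-\frac d{4\lambda}\Big).
\]

Initially $\Psi=d/2\ge d/(4\lambda)$. Combining the last inequality with \eqref{e:sel} and inducting on $t$, we get
\[
\E\widehat\pi_M(\varphi)\ge\E\Psi(\widehat\pi_M)\ge\frac d{4\lambda}-2\varepsilon M^2d .
\]
The proof of \eqref{e:mean} applies to this model, with the factor $e^{-\varphi}$ absorbed into $S$. It yields $\E\|\overline\Theta{}^M\|^2\ge c_5/(2\lambda)-CM^2\varepsilon$.
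\end{proof}

\end{document}
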